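\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\P}{\operatorname{\mathsf P}}
\newcommand{\E}{\operatorname{\mathsf E}}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\renewcommand{\bar}[1]{{\overline{#1}}}

\begin{document}

\title{A short derivation of the asymptotically optimal transform\\ of Pearson's statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pinelis showed that, in a model of dependence parametrized by the correlation coefficient $\rho$, one transform of Pearson's statistic $R$ removes the leading error term of the normal approximation at a given critical value, simultaneously for all $\rho$. A simpler proof of this theorem is given. An elementary identity for $R$ yields the error term of every transform in a few lines, with no Hessian to compute, and gives a compact formula for the optimal transform. The asymptotic expansion to which the theorem refers is also proved, from Esseen's theorem on sums of real random variables. Thus neither multivariate Edgeworth theory nor Cram\'er's condition is needed.
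\end{abstract}

\tableofcontents

\section{Introduction}

The best known transform of Pearson's correlation statistic $R$ is Fisher's, $R_F:=\tanh^{-1}R$. For bivariate normal (BVN) samples it stabilizes the variance and removes the leading term of the skewness; see Hotelling \cite{hot}. Winterbottom \cite{win}, Konishi \cite{kon} and, with computer algebra, Vrbik \cite{vrb} obtain $R_F$ by cancelling a term of an asymptotic expansion.

Pinelis \cite{pin} considered general models parametrized by the correlation coefficient $\rho$, and a fixed critical value $z\ne0$. Let $n$ be the sample size, let $\sigma^2$ be the asymptotic variance of $\sqrt n\,(R-\rho)$, and for a transform $\psi$ put
\begin{equation}\label{tau}
\tau_{\psi,n}:=\frac{\sqrt n}{\sigma}\,\frac{\psi(R)-\psi(\rho)}{\psi'(\rho)}.
\end{equation}
Write $\Delta_{\psi(R)}(z)$ for the coefficient of $n^{-1/2}$ in the formal Edgeworth expansion of $\P(\tau_{\psi,n}\le z)$. The main result of \cite{pin}, Theorem~3.1 there, provides a function $\psi_z$ such that
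\begin{equation}\label{main}
\Delta_{\psi_z(R)}(z)=0\quad\text{for all }\rho\in(-1,1).
\end{equation}

The argument in \cite{pin} starts from the expansion of Bhattacharya and Ghosh \cite{BG}, which rests on multivariate Edgeworth theory. The coefficient $\Delta_R(z)$ is evaluated from a $5\times5$ Hessian and a $5\times5$ covariance matrix. The outcome is a long polynomial in $\rho$ and sixteen joint moments; it is stated without the calculation, as is the rule for passing from $\Delta_R$ to $\Delta_{\psi(R)}$. A differential equation for $\psi$ then follows.

We shall keep this last step, which is Pinelis's, and replace what precedes it. The algebra reduces to the identity \eqref{identity} for $R$ and the product rule \eqref{rule}, which give $\Delta_{\psi(R)}$ for all $\psi$ at once. The complete proof of \eqref{main} consists of Subsections \ref{term} and~\ref{proof}, and uses nothing beyond Taylor's formula.

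Relation \eqref{main} concerns a coefficient. To conclude that the actual error is $o(n^{-1/2})$, one also needs the expansion to be valid. In place of \cite{BG}, we deduce this from Esseen's classical one-dimensional theorem. The only smoothness required of the distribution is that the linear part of the statistic be nonlattice.

Expansions under such a condition are known for $U$-statistics; see Helmers \cite{hel} and Jing and Wang \cite{JW}. So the contribution of this part is its short proof. The devices used in it are familiar: a conditional central limit theorem (cf.\ Holst \cite{holst}), setting aside a block of summands to make a limit theorem local (as, e.g., in \cite{DW}), and bounding a nonlinear remainder by concentration (cf.\ Chen and Shao \cite{CS}). For the linear part of $R$ and Berry--Esseen bounds, see \cite{PM}. For higher-order expansions for $R$ under Cram\'er-type conditions, see \cite{oga,WHB}.

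Section~\ref{general} deals with general smooth statistics, and Section~\ref{pearson} with $R$ and its transforms. In Section~\ref{models} the two explicit transforms found in \cite{pin} are recovered. Section~\ref{concl} sums up.

\section{The expansion for a smooth function of a sample mean}\label{general}

\subsection{The leading error term}\label{term}

Let $V,V_1,V_2,\dots$ be iid zero-mean random vectors in $\R^p$ with a finite covariance matrix $\Sigma$. A bar will denote the average over the first $n$ observations. Let $f\colon\R^p\to\R$ be a Borel function such that
\begin{equation}\label{taylor}
f(v)=\ell(v)+Q(v)+o(\|v\|^2)\quad\text{as }v\to0,
\end{equation}
where $\ell$ is a linear form and $Q$ is a quadratic form. Put
\[
\sigma:=\sqrt{\E\ell(V)^2},\qquad \Lambda:=\ell(V)/\sigma,\qquad b:=\E\Lambda V,
\]
assuming that $\sigma>0$ and $\E|\Lambda|^3<\infty$. Fix a real $z$, and let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The \emph{leading error term} for the statistic $\sqrt n\,f(\bar V)/\sigma$ is defined as
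\begin{equation}\label{Delta}
\Delta(z):=-\Big[\frac{\E\Lambda^3}6\,(z^2-1)+\frac{\langle Q\rangle}\sigma\Big]\varphi(z),
\qquad
\langle Q\rangle:=\E Q(V)+(z^2-1)\,Q(b).
\end{equation}
This is the definition \cite[(2.6)]{pin} in other notation. Indeed, if $\ell(v)=L^Tv$ and $Q(v)=\frac12v^THv$, then $L^T\Sigma L=\sigma^2$ and $b=\Sigma L/\sigma$. The two constants used there are therefore
\[
a_1=\frac{\operatorname{tr}H\Sigma}{2\sigma}=\frac{\E Q(V)}\sigma,\qquad
a_3=\frac{L^T\Sigma H\Sigma L}{2\sigma^3}=\frac{Q(b)}\sigma.
\]

The quantity $\langle Q\rangle$ is linear in $Q$. Any linear form $j$ satisfies $j(b)=\E[j(V)\ell(V)]/\sigma$, so for a product of linear forms $j$ and $k$ we have
\begin{equation}\label{rule}
\begin{aligned}
\langle jk\rangle&=\E[j(V)k(V)]+\frac{z^2-1}{\sigma^2}\,\E[j(V)\ell(V)]\,\E[k(V)\ell(V)],\\
\langle j\ell\rangle&=z^2\E[j(V)\ell(V)],
\end{aligned}
\end{equation}
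the second line being the case $k=\ell$ of the first.

\subsection{Validity of the expansion}\label{valid}

This subsection is not needed for \eqref{main}; it shows what $\Delta(z)$ says about probabilities. Suppose that $\Lambda$ is \emph{nonlattice}, that is, not concentrated on any set $a+d\mathbb Z$. Put $\Lambda_i:=\ell(V_i)/\sigma$ and $S_k:=\Lambda_1+\dots+\Lambda_k$. Esseen's theorem \cite[\S XVI.4, Theorem~1]{fel} states that, for iid nonlattice summands with mean $0$, variance $1$ and a finite third absolute moment,
\begin{equation}\label{esseen}
\P(S_k\le t\sqrt k)=\Phi(t)-\frac{\E\Lambda^3}{6\sqrt k}\,(t^2-1)\varphi(t)+o(k^{-1/2})
\end{equation}
uniformly in $t\in\R$. The functions $\varphi(t)$ and $(t^2-1)\varphi(t)$ are bounded and Lipschitz. Taking differences in \eqref{esseen} therefore gives
\begin{align}
\sqrt k\,\P(S_k\in I)&\le C\,(1+|I|),\label{conc}\\
\sqrt k\,\P(S_k-x\in I)&=|I|\,\varphi(x/\sqrt k)+o(1).\label{local}
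\end{align}
Here \eqref{conc} holds with one constant $C$ for all $k\ge1$ and all intervals $I$, and \eqref{local} holds uniformly in $x\in\R$ for each fixed bounded interval $I=(x_1,x_2]$.

Dividing $f$ by $\sigma$, we may assume that $\sigma=1$. The vector $U_i:=V_i-\Lambda_ib$ is uncorrelated with $\Lambda_i$ and has covariance matrix $\Sigma-bb^T$. Let $G$ be a zero-mean Gaussian vector with this covariance matrix, and let $\xi:=zb+G$. Then $\E\xi\xi^T=\Sigma+(z^2-1)bb^T$, whence $\E Q(\xi)=\langle Q\rangle$. Put
\[
\xi_n:=\sqrt n\,\bar V,\qquad X_n:=S_n-z\sqrt n,\qquad D_n:=n\,[f(\bar V)-\ell(\bar V)].
\]
The event $\{\sqrt n\,f(\bar V)\le z\}$ is $\{X_n+D_n\le0\}$, and \eqref{esseen} gives $\P(X_n\le0)$. So we have to show that
\begin{equation}\label{goal}
\sqrt n\,\E J_n\to-\varphi(z)\E Q(\xi),\quad\text{where }J_n:=\ind\{X_n+D_n\le0\}-\ind\{X_n\le0\}.
\end{equation}

\emph{Step 1: the law of $\xi_n$ when $X_n$ is bounded.} We claim that
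\begin{equation}\label{mixed}
\sqrt n\,\E F(\xi_n)\ind\{X_n\in I\}\to|I|\,\varphi(z)\E F(\xi)
\end{equation}
for every bounded Lipschitz function $F$ and every bounded $I=(x_1,x_2]$. Take $\varepsilon\in(0,\frac12)$ and $m:=\lceil\varepsilon n\rceil$, and let
\[
\eta_n:=zb+\frac1{\sqrt n}\sum_{i=m+1}^nU_i,\quad\text{so that}\quad
\xi_n-\eta_n=\frac1{\sqrt n}\Big(X_nb+\sum_{i=1}^mU_i\Big).
\]
Condition on the first $m$ observations and apply \eqref{conc} to the others. Since $\E\|\sum_1^mU_i\|\le\sqrt{m\E\|U_1\|^2}$, this shows that replacing $\xi_n$ by $\eta_n$ changes the left side of \eqref{mixed} by at most $C_1\sqrt\varepsilon+o(1)$, with $C_1$ not depending on $\varepsilon$. Now condition on the last $n-m$ observations and apply \eqref{local} to the first $m$:
\[
\sqrt n\,\E F(\eta_n)\ind\{X_n\in I\}
=|I|\,\E\Big[F(\eta_n)\,\sqrt{\frac nm}\,\varphi\Big(\frac{z\sqrt n-(S_n-S_m)}{\sqrt m}\Big)\Big]+o(1).
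\]
By the central limit theorem, $\eta_n$ and $(S_n-S_m)/\sqrt n$ converge jointly in law to $zb+\sqrt{1-\varepsilon}\,G$ and an independent $N(0,1-\varepsilon)$ variable. Since $N(0,\varepsilon)*N(0,1-\varepsilon)=N(0,1)$, the right side tends to $|I|\,\varphi(z)\E F(zb+\sqrt{1-\varepsilon}\,G)$. Letting $\varepsilon\downarrow0$ proves \eqref{mixed}.

\emph{Step 2: the contribution of bounded $X_n$.} Let $M\ge1$ and $I_M:=(-M,M]$. By \eqref{mixed}, $\sqrt n\,\P(X_n\in I_M)\to2M\varphi(z)$ and, conditionally on $X_n\in I_M$, the pair $(X_n,\xi_n)$ converges in law to $(X,\xi)$, where $X$ is uniform on $I_M$ and independent of $\xi$. By \eqref{taylor}, the pair $(X_n,D_n)$ then converges in the same sense to $(X,Q(\xi))$. Neither $X$ nor $X+Q(\xi)$ has atoms, so
\begin{align*}
\sqrt n\,\E J_n\ind\{X_n\in I_M\}
&\to\varphi(z)\E\int_{-M}^M\big(\ind\{x+Q(\xi)\le0\}-\ind\{x\le0\}\big)\,dx\\
&=-\varphi(z)\E\max\big(-M,\min(Q(\xi),M)\big).
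\end{align*}
As $M\to\infty$, this tends to the limit required in \eqref{goal}.

\emph{Step 3: the rest is negligible.} If $J_n\ne0$ and $X_n\notin I_M$, then $M\le|X_n|\le|D_n|$. By \eqref{taylor} and Chebyshev's inequality, there is a constant $c$ such that $|D_n|\le c\|\xi_n\|^2$ outside an event of probability $O(1/n)$. Write $\xi_n=\xi_{n,1}+\xi_{n,2}$, separating the summands with $i\le n/2$ from those with $i>n/2$. Put $\zeta_{n,j}:=4c\|\xi_{n,j}\|^2$, so that $c\|\xi_n\|^2\le\max(\zeta_{n,1},\zeta_{n,2})$. Conditioning on the $j$th half of the sample and applying \eqref{conc} to the other half, we get
\[
\sqrt n\,\P(M\le|X_n|\le\zeta_{n,j})\le C_2\E\zeta_{n,j}\ind\{\zeta_{n,j}\ge M\},\qquad j=1,2,
\]
with $C_2$ not depending on $n\ge2$ or $M\ge1$. The nonnegative variables $\zeta_{n,j}$ converge in law as $n\to\infty$, and their means converge to the mean of the limit. Hence they are uniformly integrable, and the last bound tends to $0$ as $M\to\infty$, uniformly in $n$.

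This proves \eqref{goal}, and with it the following statement.

\begin{proposition}\label{prop}
In the setting of Subsection~\ref{term}, if $\Lambda$ is nonlattice, then for each real $z$
\[
\P\big(\sqrt n\,f(\bar V)/\sigma\le z\big)=\Phi(z)+\Delta(z)/\sqrt n+o(n^{-1/2}).
\]
\end{proposition}

\section{Pearson's statistic and its optimal transform}\label{pearson}

\subsection{Derivation of the theorem}\label{proof}

Let $R$ be the sample correlation coefficient of $n$ iid copies of a pair $(Y,Z)$ with correlation $\rho\in(-1,1)$. As $R$ does not depend on location or scale, we take $Y$ and $Z$ to have mean $0$ and variance $1$. Introduce the quadratic form $w(s,t):=st-\frac\rho2(s^2+t^2)$ and the zero-mean variables
\[
W:=w(Y,Z),\qquad A:=\tfrac12(Y^2+Z^2)-1,\qquad B:=\tfrac12(Y^2-Z^2).
\]
Each of $Y,Z,W,A,B$ is a linear form in $V:=(Y,Z,Y^2-1,Z^2-1,YZ-\rho)$. Assume that
\begin{equation}\label{moments}
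\E(Y^4+Z^4)<\infty,\qquad\E|W|^3<\infty,\qquad\sigma^2:=\E W^2>0.
\end{equation}
These conditions follow from the standing assumptions of \cite{pin}, which are $\E(Y^6+Z^6)<\infty$ and $\sigma>0$.

The sample variances are
\[
s_Y^2=1+\bar A+\bar B-\bar Y^2,\qquad s_Z^2=1+\bar A-\bar B-\bar Z^2,
\]
and the sample covariance is $s_Ys_ZR$. Hence $\bar W-w(\bar Y,\bar Z)=s_Ys_ZR-\frac\rho2(s_Y^2+s_Z^2)$. Completing the square gives the identity on which the proof rests:
\begin{equation}\label{identity}
s_Ys_Z\,(R-\rho)=\bar W-w(\bar Y,\bar Z)+\tfrac\rho2\,(s_Y-s_Z)^2.
\end{equation}
Regard all these quantities as functions of $\bar V$ near $0$. Because of \eqref{identity}, the square roots need only be expanded to first order. Up to $O(\|\bar V\|^2)$, we have $s_Ys_Z=1+\bar A$ and $s_Y-s_Z=\bar B$, and so
\[
R-\rho=\bar W-\bar A\,\bar W+\tfrac\rho2\,\bar B^2-w(\bar Y,\bar Z)+O(\|\bar V\|^3).
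\]

Let $\psi\colon(-1,1)\to\R$ be differentiable, and twice differentiable at $\rho$, with $\psi'(\rho)\ne0$. Put $h:=\psi''(\rho)/\psi'(\rho)$. By Taylor's formula,
\begin{equation}\label{expansion}
\frac{\psi(R)-\psi(\rho)}{\psi'(\rho)}
=\bar W+\Big[\big(\tfrac h2\,\bar W-\bar A\big)\bar W+\tfrac\rho2\,\bar B^2-w(\bar Y,\bar Z)\Big]+o(\|\bar V\|^2).
\end{equation}
This has the form \eqref{taylor}, with $\ell(V)=W$ and with $Q(\bar V)$ the expression in brackets. By definition, $\Delta_{\psi(R)}(z)$ is the corresponding term \eqref{Delta}. (Where $\psi(R)$ is undefined, give it any value. This happens only for $\bar V$ outside a neighborhood of $0$, and so with probability $O(1/n)$.)

Apply \eqref{rule} to the three terms of $Q$, recalling that $\E w(Y,Z)=0$:
\[
\langle Q\rangle=z^2\big(\tfrac h2\,\sigma^2-\E AW\big)+\tfrac\rho2\E B^2
+\frac{z^2-1}{\sigma^2}\Big[\tfrac\rho2\,(\E BW)^2-w(\E YW,\E ZW)\Big].
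\]
For $z\ne0$, formula \eqref{Delta} now reads
\begin{equation}\label{answer}
\Delta_{\psi(R)}(z)=\frac{\sigma z^2\varphi(z)}2\,\Big(h_z(\rho)-\frac{\psi''(\rho)}{\psi'(\rho)}\Big),
\end{equation}
where
\begin{equation}\label{hz}
\begin{aligned}
h_z(\rho)&:=\frac{2z^2\E AW-\rho\E B^2-(z^2-1)K/\sigma^2}{\sigma^2z^2},\\
K&:=\tfrac13\E W^3+\rho\,(\E BW)^2-2w(\E YW,\E ZW).
\end{aligned}
\end{equation}

Following \cite{pin}, call a family $(P_\rho)_{-1<\rho<1}$ of laws of $(Y,Z)$ a \emph{correlation-parametrized model} if the correlation under $P_\rho$ equals $\rho$. In such a model $h_z$ is a function of $\rho$ alone. As is implicit in \cite{pin}, take this function to be continuous (see Remark~\ref{regular}), and put
\begin{equation}\label{psi}
\psi_z(\rho):=\int_0^\rho\exp\Big(\int_0^rh_z(s)\,ds\Big)\,dr.
\end{equation}
Then $\psi_z'>0$ and $\psi_z''/\psi_z'=h_z$, so the right side of \eqref{answer} is zero for $\psi=\psi_z$. This proves the first assertion below, which is the theorem of Pinelis. The second then follows from Proposition~\ref{prop}.

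\begin{theorem}\label{thm}
Let a correlation-parametrized model satisfy \eqref{moments} for each $\rho$, let $z\ne0$, and let $\psi_z$ be as above. Then
\[
\Delta_{\psi_z(R)}(z)=0\quad\text{for all }\rho\in(-1,1).
\]
Moreover, for each $\rho$ such that $W$ is nonlattice under $P_\rho$,
\begin{equation}\label{level}
\P(\tau_{\psi_z,n}\le z)=\Phi(z)+o(n^{-1/2}).
\end{equation}
\end{theorem}

For a significance level $\alpha\in(0,1)$ other than $\frac12$, one takes $z=\Phi^{-1}(1-\alpha)$.

\subsection{Comparison with the original statement}

\begin{remark}[The transform is the same]
For $\psi(r)\equiv r$, formula \eqref{answer} gives $h_z(\rho)=2\Delta_R(z)/(\sigma z^2\varphi(z))$. This is the function $h_z$ of \cite[(3.17)]{pin}, so \eqref{psi} is the transform defined there. The long polynomial $\tilde\Delta_R(z)$ of \cite[(3.9)]{pin} is not needed, but it can be read off from \eqref{hz}. It is the expanded form of
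\begin{multline*}
48\sigma^4z^2h_z(\rho)=48\sigma^2\big(2z^2\E AW-\rho\E B^2\big)\\
+(z^2-1)\big[96\,w(\E YW,\E ZW)-48\rho\,(\E BW)^2-16\E W^3\big]
\end{multline*}
in the moments $\mu_{ij}:=\E Y^iZ^j$, obtained by substituting
\begin{gather*}
\E AW=\tfrac12(\mu_{31}+\mu_{13})-\tfrac\rho4(\mu_{40}+2\mu_{22}+\mu_{04}),\\
\E B^2=\tfrac14(\mu_{40}-2\mu_{22}+\mu_{04}),\qquad
\E BW=\tfrac12(\mu_{31}-\mu_{13})-\tfrac\rho4(\mu_{40}-\mu_{04}),\\
\E YW=\mu_{21}-\tfrac\rho2(\mu_{30}+\mu_{12}),\qquad
\E ZW=\mu_{12}-\tfrac\rho2(\mu_{03}+\mu_{21}),
\end{gather*}
and expanding $W^3$. The first line accounts for the terms of that polynomial that contain $\sigma^2$. The three summands in brackets account for its remaining terms, in the moments of orders $3$, $4$ and $6$, respectively.
\end{remark}

\begin{remark}[Regularity in $\rho$]\label{regular}
The transforms admitted in \cite{pin} are twice continuously differentiable, with a nonvanishing derivative. By \eqref{answer}, such a transform can satisfy \eqref{main} only if $h_z$ is continuous, so no generality was lost. Formula \eqref{answer} itself requires no regularity of the model. If $h_z$ is merely locally integrable, both conclusions of Theorem~\ref{thm} hold at each $\rho$ where $h_z$ is the derivative of its integral.
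\end{remark}

\begin{remark}[Cram\'er's condition]
The expansion quoted in \cite{pin} assumes that $\limsup_{\|t\|\to\infty}|\E e^{it^TV}|<1$. This forces $W$ to be nonlattice, since otherwise $|\E e^{iuW}|=1$ for arbitrarily large $u$. Thus \eqref{level} covers every case in which that expansion applies.
\end{remark}

\section{The BVN and SquareV models}\label{models}

\subsection{The optimal transform in the BVN model}

Here $N_1:=(Y+Z)/\sqrt{2+2\rho}$ and $N_2:=(Y-Z)/\sqrt{2-2\rho}$ are independent standard normal variables, and
\[
W=\tfrac{1-\rho^2}2\,(N_1^2-N_2^2),\quad
A=\tfrac{1+\rho}2N_1^2+\tfrac{1-\rho}2N_2^2-1,\quad
B=\sqrt{1-\rho^2}\,N_1N_2.
\]
All four expectations in $K$ vanish by symmetry. Also, $\sigma=\E B^2=1-\rho^2$ and $\E AW=\rho(1-\rho^2)$. Therefore
\[
h_z(\rho)=\Big(2-\frac1{z^2}\Big)\frac\rho{1-\rho^2},\qquad
\psi_z(\rho)=\int_0^\rho(1-r^2)^{\frac1{2z^2}-1}\,dr,
\]
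as in \cite[Section~4]{pin}. This gives $R$ for $z=1/\sqrt2$, and $R_F$ in the limit $z\to\infty$. Since $W$ has a density, \eqref{level} holds for all $\rho$.

\subsection{The optimal transform in the SquareV model}

In this model $Y$ and $Z$ take only the values $\pm1$. Then $A=B=0$ and $W=YZ-\rho$. Hence $\sigma^2=1-\rho^2$, $\E YW=\E ZW=0$ and $\E W^3=-2\rho(1-\rho^2)$, so that
\[
h_z(\rho)=\frac23\Big(1-\frac1{z^2}\Big)\frac\rho{1-\rho^2},\qquad
\psi_z(\rho)=\int_0^\rho(1-r^2)^{\frac1{3z^2}-\frac13}\,dr,
\]
as in \cite[Section~5]{pin}. Relation \eqref{main} holds here too. However, $W$ is lattice, so neither Proposition~\ref{prop} nor the expansion quoted in \cite{pin} applies, and \eqref{level} is not asserted for this model.

\section{Conclusion}\label{concl}

The theorem of Pinelis follows from the identity \eqref{identity} and the rule \eqref{rule}. Together they show that the leading error term of any transform $\psi(R)$ is a positive multiple of $h_z-\psi''/\psi'$, with $h_z$ given by \eqref{hz}. When the single variable $W$ is nonlattice, Esseen's theorem and a splitting of the sample turn the vanishing of this term into an actual error of $o(n^{-1/2})$ at the chosen critical value.

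\begin{thebibliography}{99}

\bibitem{BG} R.~N. Bhattacharya and J.~K. Ghosh (1978). On the validity of the formal Edgeworth expansion. \emph{Ann. Statist.} \textbf{6}, 434--451.

\bibitem{CS} L.~H.~Y. Chen and Q.-M. Shao (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. \emph{Bernoulli} \textbf{13}, 581--599.

\bibitem{DW} D. Denisov and V. Wachtel (2015). Random walks in cones. \emph{Ann. Probab.} \textbf{43}, 992--1044.

\bibitem{fel} W. Feller (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, New York.

\bibitem{hel} R. Helmers (1991). On the Edgeworth expansion and the bootstrap approximation for a Studentized $U$-statistic. \emph{Ann. Statist.} \textbf{19}, 470--484.

\bibitem{holst} L. Holst (1979). Two conditional limit theorems with applications. \emph{Ann. Statist.} \textbf{7}, 551--557.

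\bibitem{hot} H. Hotelling (1953). New light on the correlation coefficient and its transforms. \emph{J. Roy. Statist. Soc. Ser. B} \textbf{15}, 193--225.

\bibitem{JW} B.-Y. Jing and Q. Wang (2003). Edgeworth expansion for $U$-statistics under minimal conditions. \emph{Ann. Statist.} \textbf{31}, 1376--1391.

\bibitem{kon} S. Konishi (1981). Normalizing transformations of some statistics in multivariate analysis. \emph{Biometrika} \textbf{68}, 647--651.

\bibitem{oga} H. Ogasawara (2006). Asymptotic expansion of the sample correlation coefficient under nonnormality. \emph{Comput. Statist. Data Anal.} \textbf{50}, 891--910.

\bibitem{pin} I. Pinelis (2019). An asymptotically optimal transform of Pearson's correlation statistic. arXiv:1907.11579.

\bibitem{PM} I. Pinelis and R. Molzon (2016). Optimal-order bounds on the rate of convergence to normality in the multivariate delta method. \emph{Electron. J. Stat.} \textbf{10}, 1001--1063.

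\bibitem{vrb} J. Vrbik (2022). Fisher transformation via Edgeworth expansion. arXiv:2208.05070.

\bibitem{WHB} Y. Wei, J. Hu and Z. Bai (2025). A general partial Cram\'er's condition for Edgeworth expansion of a function of sample means with applications. arXiv:2511.01603.

\bibitem{win} A. Winterbottom (1979). A note on the derivation of Fisher's transformation of the correlation coefficient. \emph{Amer. Statist.} \textbf{33}, 142--143.

\end{thebibliography}

\end{document}
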